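# ANALYTIC STRUCTURE OF OPTIMAL FILTERS SUBJECT TO OUTPUT SIDELOBE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fortmann and Athans showed that, under strictly feasible sidelobe constraints, the optimal detection filter is a superposition of shifted signals weighted by a Borel measure. Their theorem is strengthened here for piecewise analytic signals, under the same feasibility assumption. The optimal filter is analytic outside a countable closed set if the breakpoints of the signal are commensurate or there are at most two pieces. For arbitrary breakpoints, all but countably many singularities lie in infinite components of an explicit graph. If the signal has one analytic piece and does not vanish at its ends, the filter has finitely many analytic pieces. Examples show that there can be infinitely many singularities, and that incommensurate breakpoints can make them dense in an interval. The exact sidelobe level above which every signal is strictly feasible is also determined.

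## 1. INTRODUCTION

A pulse-compression receiver which must separate nearby targets often gives up some signal-to-noise ratio in exchange for lower sidelobes. Fortmann and Athans [1] treated this exchange as a convex program with a continuum of constraints. Assuming strict feasibility, they proved that the optimal filter exists, is unique, and is generated by a measure solving an unconstrained dual problem. Their result does not describe the measure or the set of lags at which the sidelobes reach the bound. Even for a linear FM pulse, it leaves open whether this set could be a Cantor set and the filter nowhere analytic. This paper supplies a structure theorem for piecewise analytic signals, which include chirps and phase- or frequency-coded pulses.

Subsequent work extended the duality to general envelopes and developed algorithms [2,3]. Related problems over measures have finitely supported solutions when there are finitely many observations (see [4]), but here the observation is a function. The closest structural results known to the author belong to optimal control. Robbins [5] found infinitely many contacts with a third-order state constraint. Sussmann [6] obtained analyticity on an open dense set for analytic systems, and Boarotto and Sigalotti [7] obtained countable singular sets for generic single-input time-optimal problems. Karamzin et al. [8] obtained countability in a time-optimal problem with one active state constraint. The junction analysis of Bonnans and Hermant [9] assumes linearly independent active constraints. These results all concern ordinary differential equations; optimality conditions for integral equations are given in [10].

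The filter problem differs in three respects. Convolution with a chirp has no finite-dimensional state. Several constraints, of arbitrary orders and possibly dependent, can act on the same part of the filter. Finally, the breakpoints of the signal couple distant times, both forward and backward. The first two features turn out to be compatible with a countable singular set, while the third can destroy it.

Section 2 formulates the problem and determines when it is strictly feasible. Section 3 proves two local theorems on convolution equations with complementarity conditions. These give the main results, Theorems 4.2 and 4.3, in Section 4. Section 5 shows the limits of the results, and Section 6 treats the estimation filter.

## 2. Formulation of detection filter optimization problem

Let $0\ne s\in L^2[0,T]$ be real and extended by zero. Its normalization does not affect the optimal filter. Fix $\varepsilon>0$ and $0<\delta<T$, and put

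$$s_t(\tau)=s(\tau+t),\qquad \psi_u(t)=\langle u,s_t\rangle,\qquad \Lambda=\{t:\delta\le |t|\le T\},$$

with inner products in $L^2[0,T]$. The problem is

$$\text{maximize }\langle u,s\rangle\quad\text{subject to}\quad |\psi_u(t)|\le\varepsilon\langle u,s\rangle\ \ (t\in\Lambda),\quad \|u\|\le1. \tag{2-1}$$

The dual problem of [1] is to minimize $\|\hat u(p)\|$ over finite signed measures on $\Lambda$, where

$$\hat u(p)=(1+\varepsilon\|p\|)s-\int s_t\,dp(t). \tag{2-2}$$

The problem is *strictly feasible* if $\max_\Lambda|\psi_{\bar u}|<\varepsilon\langle\bar u,s\rangle$ for some $\bar u$. This is Assumption 4.2 of [1]. Define $\varepsilon_*\ge0$ by

$$1/\varepsilon_*=\inf\Big\{\|p\|:\ s=\int s_t\,dp(t)\text{ in }L^2[0,T]\Big\},\qquad \inf\emptyset=\infty.$$

Parts (a) and (b) below are standard convex analysis, and the upper bound in (c) is the inequality of Boas and Kac [11].

**Theorem 2.1:**

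(a) Along every minimizing sequence, $\hat u(p)$ converges to the same limit $\hat u$, and the value of (2-1) is $\|\hat u\|$. If $\hat u\neq0$, the unique optimal filter is $u^0=\hat u/\|\hat u\|$.

(b) Strict feasibility holds if and only if $\varepsilon>\varepsilon_*$. In that case $\hat u\ne0$ and the dual minimum is attained. Every minimizer $p^0$ is carried by the *contact set*

$$\Omega=\{t\in\Lambda:|\psi(t)|=\varepsilon\psi(0)\},\qquad\psi=\psi_{\hat u},$$

and has the sign of $\psi$ there.

(c) Every signal is strictly feasible if and only if $\varepsilon>\cos\frac{\pi}{N+1}$, where $N=\lceil T/\delta\rceil$.

**Proof:** (a) The sidelobe constraints define a closed convex cone $\mathcal K$. Its polar $\mathcal K^\circ$ is the closure of $\{\int s_t\,dp-\varepsilon cs:c\ge\|p\|\}$. Let $\hat u$ be the projection of $s$ on $\mathcal K$. By Moreau's decomposition, $\hat u$ is the least-norm element of $s-\mathcal K^\circ$, and $\langle\hat u,s-\hat u\rangle=0$. Moreover,

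$$\hat u(\theta p)=\theta\Big[(1+\varepsilon c)s-\int s_t\,dp\Big],\qquad \theta=\frac1{1+\varepsilon(c-\|p\|)}\le1. \tag{2-3}$$

Thus $\inf\|\hat u(p)\|=\|\hat u\|$, and the parallelogram law gives convergence. The rest follows from $\langle u,s\rangle\le\langle u,\hat u\rangle$ for $u\in\mathcal K$.

(b) By the Hahn–Banach theorem, $|\langle u,s\rangle|\le L\max_\Lambda|\psi_u|$ holds for all $u$ exactly when $s=\int s_t\,dp$ for some $p$ with $\|p\|\le L$. This gives the criterion.

Under strict feasibility, pairing (2-2) with $\bar u$ bounds every minimizing sequence. A weak-star limit represents $\hat u$ as the bracket in (2-3), and minimality forces $\theta=1$. Finally, $\langle\hat u,s-\hat u\rangle=0$ reads $\int\psi\,dp^0=\varepsilon\psi(0)\|p^0\|$, which gives the support and sign of $p^0$.

(c) For $|t|\ge\delta$, a progression with step $t$ meets $[0,T)$ in at most $N$ points. Integration of

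$$\Big|\sum_{k<N}x_kx_{k+1}\Big|\le\cos\frac\pi{N+1}\sum_{k\le N}x_k^2$$

shows that $u=s$ is strictly feasible above the stated level. Conversely, take $0\neq\varphi\in C_c^\infty(0,T-(N-1)\delta)$ and

$$s(\tau)=\sum_{k=1}^N\sin\frac{k\pi}{N+1}\,\varphi(\tau-(k-1)\delta).$$

Then $s_\delta+s_{-\delta}=2\cos\frac\pi{N+1}\,s$ on $[0,T]$, so $\varepsilon_*\ge\cos\frac\pi{N+1}$. Q.E.D.

## 3. Local complementarity theory

The classical operational calculus will be used in the following form. Let $\mathbb F$ be the set of real formal Laurent series $a=\sum_{k\ge k_0}a_kz^k$ for which

$$a_+(x)=\sum_{k\ge1}a_k\frac{x^{k-1}}{(k-1)!}$$

converges near zero. On distributions which vanish for $x<0$, the series acts near zero by

$$aw=\sum_{k\le0}a_kw^{(-k)}+a_+*w,\qquad (a_+*w)(x)=\int_0^xa_+(x-y)w(y)\,dy.$$

Thus $z$ is integration, and products correspond to composition. An analytic Volterra kernel has an analytic resolvent, given by its Neumann series, so $\mathbb F$ is a field. It is ordered by the sign of the lowest nonzero coefficient, whose index is denoted $\operatorname{ord}a$.

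The set $\mathcal A=\{a:\operatorname{ord}a\ge1\}$ is identified with the analytic germs by writing $a(x)=a_+(x)$. An inequality in $\mathcal A$ is equivalent to the pointwise inequality for small $x>0$. For fixed $a\in\mathcal A$ and small $b$, the quantities

$$|a(b)|,\qquad\max_{[0,b]}|a|,\qquad b^{-1}\int_0^b|a| \tag{3-1}$$

are comparable. Put $a^*(z)=a(-z)$, and let $\kappa^\dagger$ be the transpose of a matrix $\kappa^*$. If $\kappa$ has entries in $\mathcal A$, then $\kappa^\dagger(x)=-\kappa(-x)^{\mathsf T}$.

A *local system* on $[0,r)$ consists of $\kappa\in\mathcal A^{m\times d}$, $A\in\mathcal A^m$, and finite nonnegative measures $q_1,\dots,q_m$ on $(0,r)$ such that

$$v=\kappa^\dagger q,\qquad w=A+\kappa v,\qquad w_i\ge0,\qquad\int w_i\,dq_i=0. \tag{3-2}$$

Here $v$ is bounded and $w$ is continuous on $[0,r)$. By causality, $r$ may be decreased at will. It is always taken smaller than the radii of convergence of the kernels in use.

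**Lemma 3.1:** Let $w$ be continuous on $[0,r]$ and vanish on a set $P\subset(0,r)$ which has no isolated points and accumulates at zero. Let $X$ be a matrix over $\mathbb F$ such that the restriction of $Xw$ to $(0,r)$ is a bounded function $g$. For $b\in P$, put $w_b=w1_{[0,b]}$. Then $Xw_b$ is a function, with no singular part at $0$ or $b$, and

$$Xw_b(x)=\begin{cases}g(x),&0<x<b,\\[2pt] \int_0^bX_+(x-y)w(y)\,dy,&b<x<r.\end{cases} \tag{3-3}$$

In particular, $Xw$ has no singular part at zero. If $g$ is continuous, then also

$$g(b)=\int_0^bX_+(b-y)w(y)\,dy. \tag{3-4}$$

**Proof:** Write the differential part of $Xw$ as $\sum_{j=0}^JX_jw^{(j)}$. On $(0,r)$ define

$$Y_J=X_Jw,\qquad Y_j=Y_{j+1}'+X_jw\quad(j<J).$$

Then $Y_0=g-X_+*w$ is bounded. Ascending through the recursion shows that $Y_1,\dots,Y_J$ are Lipschitz, and that $Y_{j+1}$ is $C^1$ whenever $Y_j$ is continuous.

If a $C^1$ function vanishes on $P$, so does its derivative. Descending therefore shows that $Y_J,\dots,Y_1$ vanish on $P$, and hence at $0+$. If $Y_0$ is continuous it also vanishes on $P$, which is (3-4). Since $Y_1,\dots,Y_J$ vanish at $0$ and $b$, the recursion remains valid on the whole line after every function is multiplied by $1_{[0,b]}$. This gives (3-3). Q.E.D.

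The next proof uses linear programming over $\mathbb F$. Over any ordered field, a feasible bounded linear program and its dual attain the same value, and a linear function on a polytope attains its maximum at a vertex. Ordered function fields were used for asymptotic linear programs by Jeroslow [12], and a related device is used for linear complementarity systems in [13].

**Theorem 3.2:** Suppose that the vector $w$ in (3-2) has uncountably many zeros in every interval $(0,r')$. Then $w\equiv0$ near zero and $v\in\mathcal A^d$. If the rows of $\kappa$ are independent over $\mathbb F$, then also $q\in\mathcal A^m$.

**Proof:** Let $P$ be the set of condensation points in $(0,r)$ of the zero set of $w$. It satisfies the hypotheses of Lemma 3.1. Below, $b\in P$ is small, $W=\int_0^b|w|$, and constants $C$ are independent of $b$.

*Step 1: A generalized inverse.* For a nonzero vector $\xi$ over $\mathbb F$, the leading coefficient of $\xi^\dagger\xi$ is plus or minus a nonzero sum of squares. Hence $\ker\kappa\kappa^\dagger=\ker\kappa^\dagger$. Since $\kappa$ and $\kappa^\dagger$ have equal rank, $\kappa$ maps the range of $\kappa^\dagger$ bijectively onto its own range. Extend the inverse linearly to a matrix $R$, and put $N=I-\kappa R$. Then

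$$R\kappa\kappa^\dagger=\kappa^\dagger,\qquad N\kappa=0,\qquad Rw=RA+v,\qquad Nw=NA. \tag{3-5}$$

Lemma 3.1 with $X=R$ shows that $f=RA$ belongs to $\mathcal A^d$. With $X=z^{-j}N$ it shows that $z^{-j}NA\in\mathcal A^m$ for every $j\ge0$. Hence $NA=0$ and $Nw=0$.

*Step 2: An adjoint identity.* Since $(z^{-j}N)_+=N_+^{(j)}$, equation (3-4) says that every derivative of the analytic function

$$x\mapsto\int_0^bN_+(x-y)w(y)\,dy$$

vanishes at $b$. This function is therefore zero. By (3-3), $Nw_b=0$, that is, $w_b=\kappa Rw_b$.

For $0\le x<r$ define

$$c(x)=\int_0^bR_+(x-y)w(y)\,dy,\qquad \tilde v=Rw_b-c.$$

Then $|c|\le CW$. Also $\tilde v=f+v-c$ on $(0,b)$ and $\tilde v=0$ on $(b,r)$. For $x>b$, the identity $w_b=\kappa\tilde v+\kappa c$ gives

$$(\kappa c)(x)=-\int_0^b\kappa(x-y)\tilde v(y)\,dy.$$

Both sides are analytic on $[0,r)$, so this holds for $x\le b$ as well. Consequently

$$w(x)=-\int_x^b\kappa(x-y)\tilde v(y)\,dy,\qquad0\le x\le b. \tag{3-6}$$

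By Fubini's theorem, every finite vector measure $\nu$ on $(0,r)$ satisfies

$$\int_0^b\tilde v\cdot\kappa^\dagger\nu\,dx=\int_{(0,b]}w\cdot d\nu. \tag{3-7}$$

*Step 3: An analytic comparison multiplier.* There is $q^1\in\mathcal A^m$, nonnegative and independent of $b$, such that

$$e=f+\kappa^\dagger q^1\quad\text{satisfies}\quad\max_{[0,b]}|e|\le CW/b. \tag{3-8}$$

To find it, fix a real $L>0$ and minimize $\max_j|e_j|$ in $\mathbb F$, subject to $0\le q_i^1\le Lz$. These bounds force $q^1\in\mathcal A^m$. By duality the minimum is

$$\eta=\max_{\sum|\phi_j|\le1}(\alpha-Lz\beta),$$

where

$$\alpha=\phi^{\mathsf T}f,\qquad h=\phi^{\mathsf T}\kappa^\dagger,\qquad\beta=\sum_i\max(-h_i,0).$$

Since $\operatorname{ord}\phi_j\ge0$, the elements $\alpha,\beta,h_i$ belong to $\mathcal A$.

The hyperplanes $h_i=0$ cut the set $\sum|\phi_j|\le1$ into finitely many polytopes, independent of $L$. The maximum is attained at one of their vertices. Choose $L$ so large that $\alpha\le Lz\beta$ at every vertex with $\operatorname{ord}\beta<\operatorname{ord}\alpha$.

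If $\eta=0$, then (3-8) is trivial. Otherwise a maximizing vertex has $\alpha>0$ and $\operatorname{ord}\beta\ge\operatorname{ord}\alpha$. Therefore

$$|e_j|\le\alpha,\qquad h_i\ge-\beta\ge-C\alpha.$$

For $X=z\phi^{\mathsf T}R$, the function $Xw=z\alpha+\sum_i(zh_i)q_i$ is continuous. By (3-4),

$$CW\ge(Xw)(b)\ge\Big(1-C\sum_iq_i((0,b])\Big)\int_0^b\alpha.$$

The parenthesis tends to one as $b\to0$, so (3-1) gives (3-8).

*Step 4: The energy estimate.* On $(0,b)$ one has $\tilde v=e-c+\kappa^\dagger(q-q^1)$. Equation (3-7) and complementarity give

$$\int_0^b|\tilde v|^2=\int_0^b\tilde v\cdot(e-c)-\int_0^bw\cdot q^1\le\int_0^b\tilde v\cdot(e-c).$$

Thus $\|\tilde v\|_{L^2}\le Cb^{-1/2}W$. By (3-6),

$$W\le Cb^{3/2}\|\tilde v\|_{L^2}\le CbW.$$

Hence $W=0$ for small $b\in P$, and (3-5) gives $v=-f$ near zero. If the rows of $\kappa$ are independent, then $q=-(\kappa\kappa^\dagger)^{-1}A$. This belongs to $\mathcal A^m$, because $q$ is a measure with no atom at zero. Q.E.D.

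**Theorem 3.3:** In (3-2), let $d=1$, $m\le2$ and $\operatorname{ord}\kappa_i=1$ for each $i$. Then, for small $r$, each $w_i$ is either positive or identically zero on $(0,r)$.

**Proof:** Discard any row for which $w_i>0$ on some $(0,r')$. If only one row remains, duplicate it with zero multiplier. It may thus be assumed that $m=2$ and that both zero sets $Z_i\subset(0,r)$ accumulate at zero. It must be shown that $w\equiv0$ near zero.

Rescale the rows so that $\kappa_i=\pm z+\cdots$. Write $\kappa_2/\kappa_1=\theta+\rho$, with $\theta=\pm1$ and $\rho\in\mathcal A$, and put

$$M(x)=\max_{[0,x]}(w_1+w_2),\qquad Q(x)=(q_1+q_2)((0,x]).$$

Elimination of $v$ gives

$$w_2-\theta w_1=G+\rho*w_1,\qquad G\in\mathcal A. \tag{3-9}$$

The series $(\kappa_i\kappa_i^*)^{-1}$ is even, so it equals $-z^{-2}$ plus terms of nonnegative order. Applying it to $w_i$ gives, as measures on $(0,r)$,

$$w_i''=f_i-q_i-\theta q_j+O(M+Q),\qquad\{i,j\}=\{1,2\}, \tag{3-10}$$

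with $f_i\in\mathcal A$. By symmetry, assume $f_1\le f_2$.

*Case $\theta=1$.* The derivative $w_i'$ has only downward jumps. Hence both of its one-sided values vanish on $Z_i$, and $w_i'(0+)=0$. For $b\in Z=Z_1\cup Z_2$, integration of (3-10) yields

$$\tfrac12Q(b)\le\int_0^bf_2+CbM(b).$$

If $f_2<0$, this gives $|f_2|+Q\le CM(b)$ on $(0,b)$. If $f_2\ge0$, it gives $Q(x)\le Cx(f_2(x)+M(x))$ for all small $x$, since $Q$ is locally constant off $Z$. In either event,

$$w_2''\ge-CM(b)\quad\text{on }(0,b)\setminus Z.$$

On $Z\cap(0,b]$, equation (3-9) gives $w_2\le C|G(b)|+CbM(b)$. The differential inequality extends this bound to $[0,b]$, and (3-9) extends it to $w_1$. Hence $M(b)\le C|G(b)|$.

If $G\ne0$, then $w_2-w_1=G(1+O(x))$ has a fixed nonzero sign on $Z$ near zero. This is impossible, because it is nonnegative on $Z_1$ and nonpositive on $Z_2$. Thus $G=0$ and $w\equiv0$ near zero.

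*Case $\theta=-1$.* Equation (3-9) gives $M\le C|G|$, so it suffices to exclude $G\ne0$. In that event $w_1+w_2=G(1+O(x))$, so $G>0$ and the sets $Z_i$ are disjoint. Near a point of $Z_i$, only $q_i$ is present. As before, $w_i'=0$ on $Z_i$ and at $0+$. It follows that $G(0)=G'(0)=0$, so $G''>0$ and $G\le Cx^2G''$.

Put $F=\max(|f_1|,|f_2|)=\max(f_2,-f_1)$. For $0<x'<x$, the set $Z_i\cap[x',x]$ is covered by finitely many disjoint closed subintervals which have endpoints in $Z_i$ and avoid $Z_j$. Integrating (3-10) over these and letting $x'\to0$ gives $Q\le Cx(F+G)$. The same bound then holds for $|w_1'|$.

Add the two equations (3-10) and compare with the second derivative of (3-9):

$$f_1+f_2=G''+O(xF+G)\ge\tfrac12G''-CxF.$$

For small $x$, this implies $F\le2f_2$ and $G''\le Cf_2$. Off $Z_2$, therefore,

$$w_2''\ge f_2-C(xF+G)>0.$$

A convex function cannot be positive between two zeros. Hence $w_2\equiv0$ near zero, contrary to $Z_1\cap Z_2=\emptyset$. Q.E.D.

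## 4. Application to detection filter optimization problem

Throughout this section $\varepsilon>\varepsilon_*$, $p^0$ is any dual minimizer, and $s$ is *piecewise analytic*. This means that there are *knots* $0=t_0<\dots<t_n=T$ such that $s=S_k$ on $(t_{k-1},t_k)$, with $S_k$ analytic near $[t_{k-1},t_k]$. Jumps are allowed. Set $S_0=S_{n+1}=0$.

Form a bipartite graph whose vertices are the *lags* $t\in\Omega$ and the *times* $\tau\in[0,T]$, linking $t$ to $\tau$ when $t+\tau$ is a knot. Its connected components will be called *clusters*. Let $\Gamma$ be the countable additive group generated by $\delta$ and the knots. Each cluster either lies in $\Gamma$ or avoids it.

**Lemma 4.1:** Let $t^1,\dots,t^m,\tau^1,\dots,\tau^d$ be a finite cluster.

(a) For small $|x|$, no vertex among $t^i-x$, $\tau^j+x$ is linked to a vertex outside this list.

(b) Suppose the cluster avoids $\Gamma$, and let $\sigma_i=\operatorname{sign}\psi(t^i)$. For suitable $B_j\in\mathcal A$,

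$$w_i(x)=\varepsilon\psi(0)-\sigma_i\psi(t^i-x),\quad v_j(x)=\hat u(\tau^j+x)-B_j(x),\quad q_i(\cdot)=\sigma_ip^0(t^i-\cdot)$$

form a local system, with

$$\kappa_{ij}(\xi)=\begin{cases}\sigma_i(S_{k+1}-S_k)(t_k-\xi),&t^i+\tau^j=t_k,\\0,&t^i+\tau^j\text{ not a knot.}\end{cases} \tag{4-1}$$

**Proof:** Each number $t_k-\tau^j$ is either a lag of the cluster or at positive distance from the closed set $\Omega$. Each number $t_k-t^i$ is either a time of the cluster or at positive distance from $[0,T]$. This proves (a).

For (b), take $r$ small. For $0<|\xi|<3r$,

$$-\sigma_is(t^i+\tau^j-\xi)=H_{ij}(\xi)+\kappa_{ij}(\xi)1_{\xi>0},$$

with $H_{ij}$ analytic. In the integral defining $\psi(t^i-x)$, consider the times at distance at least $2r$ from every $\tau^j$. For these, the argument of $s$ crosses no knot while $|x|<r$, so their contribution is analytic in $x$. Thus, modulo analytic functions,

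$$w_i(x)\equiv\sum_j\int_{-2r}^x\kappa_{ij}(x-y)\hat u(\tau^j+y)\,dy\equiv\sum_j\int_0^x\kappa_{ij}(x-y)\hat u(\tau^j+y)\,dy.$$

The same splitting applies to (2-2), since $p^0$ is carried by $\Omega$ and $\tau^j$ is not a knot. For almost every $y\in(0,r)$ it gives

$$\hat u(\tau^j+y)\equiv\sum_i\int_{(y,2r)}\kappa_{ij}(x-y)\,dq_i(x)\equiv-\sum_i\int_{(0,y]}\kappa_{ij}(x-y)\,dq_i(x).$$

The last expression is $(\kappa^\dagger q)_j(y)$. The sign and complementarity conditions follow from Theorem 2.1(b). Q.E.D.

Let $\Sigma$ be the closed set of times near which $u^0$ does not agree almost everywhere with an analytic function.

**Theorem 4.2:** Let $s$ be piecewise analytic and $\varepsilon>\varepsilon_*$.

(a) Only countably many points of $\Sigma$, and only countably many points of $\partial\Omega$, belong to finite clusters.

(b) Suppose that all ratios $t_k/T$ are rational, or that $n\le2$. Then every cluster is finite. Consequently $u^0$ is analytic outside a countable closed set, and $\Omega$ is a countable union of intervals and points.

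(c) Suppose, in addition to the hypothesis of (b), that no cluster avoiding $\Gamma$ contains lags of both signs, as is the case when $\delta\ge T/2$. Then $p^0$ consists of countably many atoms and a density which is analytic outside a countable closed set.

**Proof:** (a) Suppose that uncountably many points of $\partial\Omega$ have finite clusters. Then, for some $m$, the set $D$ of points of $\partial\Omega\setminus\Gamma$ whose cluster has exactly $m$ lags is uncountable. Choose $t^1\in D$ such that $D\cap(t^1-r,t^1)$ is uncountable for every $r>0$. All but countably many points of $D$ have this property.

Apply Lemma 4.1 to the cluster of $t^1$. If $x$ is small and $t^1-x\in D$, the cluster of $t^1-x$ has $m$ lags, all among $t^1-x,\dots,t^m-x$. Each of these is therefore a contact point, and $w(x)=0$. Theorem 3.2 gives $w\equiv0$ near zero. Thus some interval $(t^1-r,t^1)$ lies in $\Omega$, contrary to its containing points of $\partial\Omega$. This proves the assertion about $\partial\Omega$.

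All but countably many finite clusters therefore avoid $\Gamma$ and have no lag in $\partial\Omega$. For such a cluster $w\equiv0$ near zero. By Theorem 3.2, $\hat u$ is analytic on an interval to the right of each of its times. (For a cluster without lags this follows directly from Lemma 4.1.) Only countably many points of $\Sigma$ can be isolated from the right, which proves (a).

(b) If all knots lie in $h\mathbb Z$, the lags of a cluster lie in one coset of $h\mathbb Z$, and so do its times. Both sets are bounded, hence finite.

There remains the case of knots $0,\alpha,T$ with $\alpha/T$ irrational. Consider two times linked to a common lag $t$. Either they agree modulo $T$, or they can be labelled so that

$$\tau'\equiv\tau+\alpha\pmod T,\qquad|\tau'-\alpha|=|t|\ge\delta.$$

Modulo $T$, a cluster thus follows an orbit of the rotation by $\alpha$. It cannot use, in either direction, an edge $\tau\to\tau+\alpha$ which ends in a sufficiently small arc about $\alpha$. Every forward and every backward orbit enters that arc, so the cluster is finite.

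(c) Consider a cluster which avoids $\Gamma$ and has only positive lags. Let $t_+$ be the right endpoint of the support of $s$; it is a knot. Since $\psi(t^i)\ne0$, one has $t^i<t_+$, so $t_+-t^i$ is a time of the cluster. With the lags in increasing order, these times select from (4-1) a triangular submatrix with nonzero diagonal. The rows of $\kappa$ are thus independent. For negative lags, use the left endpoint of the support.

By Theorem 3.2, $p^0$ has an analytic density immediately to the left of all but countably many lags. Its set of non-analyticity is therefore countable, as in (a).

Finally, positive lags are linked only to times $\tau\le T-\delta$, and negative lags only to times $\tau\ge\delta$. For $\delta\ge T/2$ these ranges share no point outside $\Gamma$. Q.E.D.

Part (b) covers every pulse made of equal-length analytic chips. More can be said for a single gated piece, such as a chirp with nonzero end values.

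**Theorem 4.3:** Let $s$ be analytic on $[0,T]$ with $s(0)s(T)\ne0$, and let $\varepsilon>\varepsilon_*$. Then $\Omega$ is a finite union of intervals and points, and $u^0$ is piecewise analytic with finitely many pieces. If there is no $t$ such that both $t$ and $t-T$ are interior to $\Omega$, then $p^0$ consists of finitely many atoms and a piecewise analytic density.

**Proof:** For $0\le x\le T$,

$$\psi(T-x)=\int_0^xS_1(T-x+\tau)\hat u(\tau)\,d\tau,\qquad\psi(-x)=\int_x^TS_1(\tau-x)\hat u(\tau)\,d\tau.$$

Fix $x_0\in[0,T)$. Of the lags $T-x_0$ and $-x_0$, retain those which belong to $\Omega$ and remain in $\Lambda$ as $x$ increases slightly. The others carry no multiplier mass for $x\in(x_0,x_0+r)$, and so contribute analytic terms to (2-2) there.

Splitting the integrals at $x_0$, as in Lemma 4.1, gives a local system with $d=1$ and $m\le2$. Its kernels are $\pm S_1(T-\xi)$ and $\pm S_1(-\xi)$, both of order one. By Theorem 3.3, each constraint is identically active or strictly inactive on some interval $(x_0,x_0+r)$.

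Discard the inactive rows. Theorem 3.2 shows that $\hat u$ agrees on such an interval with a function analytic at $x_0$. If at most one row remains, the same holds for the multiplier. The reflection $s(\tau)\mapsto s(T-\tau)$ gives the corresponding statements to the left of every $x_0\in(0,T]$. Compactness completes the proof. Q.E.D.

## 5. Limits of the structure theorem

**Theorem 5.1:** There are strictly feasible problems (2-1) of each of the following kinds.

(a) The signal is a step function with finitely many steps, and the jumps of $u^0$ are dense in an interval.

(b) The signal is continuous and piecewise polynomial with equally spaced knots, and $\Sigma$ is infinite.

(c) The signal is $C^\infty$, and every dual minimizer has a nonzero singular continuous part.

**Proof:** Take $T=3$ and $\delta=2$. Let $s=g$ on $[0,1]$ and $s(\tau)=a(3-\tau)$ on $[2,3]$, and let $s$ be nonzero on $[1,2]$. Extend $a$ by zero to negative arguments. The filter $s1_{[1,2]}$ has no sidelobes, so $\varepsilon_*=0$.

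For $\gamma>0$, let $u_\gamma$ be the projection of $s$ on $\{u:\max_\Lambda|\psi_u|\le\gamma\}$. Then $\langle u_\gamma,s\rangle\ge\|u_\gamma\|^2>0$. Among elements of this set with the same value of $\langle u,s\rangle$, the element $u_\gamma$ has least norm. It is therefore proportional to $u^0$ when $\varepsilon=\gamma/\langle u_\gamma,s\rangle$.

The projection separates over the three unit intervals. On $[1,2]$, $u_\gamma=s$. On $[0,1]$, $u_\gamma$ solves

$$\text{minimize }\|u-g\|\quad\text{subject to}\quad|a*u|\le\gamma\text{ on }[0,1], \tag{5-1}$$

because $\psi_u(3-x)=(a*u)(x)$. By convexity, a feasible $u$ solves (5-1) if

$$u(\tau)=g(\tau)-\int a(x-\tau)\,d\mu(x),\qquad\mu\ge0,\qquad a*u=\gamma\text{ on }\operatorname{supp}\mu. \tag{5-2}$$

(a) Choose $\alpha,\beta\in(0,\frac1{10})$ with $\alpha/\beta$ irrational, and let

$$a=1_{[0,\alpha]}+1_{[1/2,\,1/2+\beta]},\qquad K=(\tfrac45,1),\qquad x_0=\tfrac9{10}.$$

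Start a random walk at $x_0$ with equally likely steps $\pm\alpha,\pm\beta$, and kill it on leaving $K$. Its expected occupation measure $\mu$ is finite. Writing $\Delta$ for the unit mass at $x_0$, one has

$$4\mu-\sum_{c=\pm\alpha,\pm\beta}\mu(\cdot+c)=4\Delta\quad\text{on }K. \tag{5-3}$$

Put $h(\tau)=\int a(x-\tau)\,d\mu(x)$ and $F=a*h$. The function $h$ is supported in $[\frac15,1]$, so $F$ is the convolution of $\mu$ with the autocorrelation of $a$. For $|x|<\frac15$, that autocorrelation is $(\alpha-|x|)_++(\beta-|x|)_+$. Hence (5-3) gives $F''=-4\Delta$ on $K$. Also, $F$ is nonnegative and Lipschitz, with $F(0)=0$.

Take $\gamma$ larger than the Lipschitz constant of $F$. Let $Y=\gamma+F$ on $\overline K$, and extend it linearly to $Y(0)=0$. Then $Y$ has finitely many linear pieces, $0\le Y-F\le\gamma$, and $Y-F=\gamma$ on $\overline K$. The equation $a*g=Y$ is equivalent to

$$g(x)-g(x-\alpha)+g(x-\tfrac12)-g(x-\tfrac12-\beta)=Y'(x),$$

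with $g=0$ for $x<0$. Finitely many substitutions solve it on $[0,1]$ by a step function. By (5-2), $u=g-h$ is optimal.

The walk can follow the irrational rotation of $[x_0-\beta,x_0+\alpha)$ which adds $\alpha$ below $x_0$ and subtracts $\beta$ elsewhere. The atoms of $\mu$ are therefore dense in that interval. At $\tau\in K$, the jump of $h$ has magnitude $|\mu\{\tau\}-\mu\{\tau+\alpha\}|$. For every atom $x$, it follows that $h$ jumps at the last atom in the sequence $x,x+\alpha,x+2\alpha,\dots$. Thus finitely many translates of the closure of the jump set cover an interval, and this closure has nonempty interior.

(b) This example places the phenomenon of Robbins [5] inside (2-1), using a local energy argument of the kind associated with Bernis [14]. Take $g(\tau)=\tau^3/6$ and $a(x)=x^2/2$, and interpolate $s$ linearly on $[1,2]$. Let $u$ solve (5-1), and put $w=\gamma+a*u$. Then

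$$w'''=u,\qquad0\le w\le2\gamma,\qquad w(0)=\gamma,\qquad w'(0)=0.$$

Integration by parts shows that $w$ minimizes $\int(\frac12(w''')^2+w)$ under admissible variations of compact support. Let $E(r)$ be this integral over $|x-\frac12|<r$. As $\gamma\to0$, the bounded family $u$ tends weakly to zero. Since $\|u\|^2\le\langle u,g\rangle$, it follows that $E(\frac12)\to0$.

Suppose that $0<h=E(r)^{1/7}<r\le\frac12$, and put $D=E(r)-E(r-h)\le h^7$. On the two intervals $r-h<|x-\frac12|<r$, Taylor's formula and the equivalence of norms on quadratics give

$$h^k|w^{(k)}|\le C(D/h+h^{5/2}D^{1/2})\le Ch^{5/2}D^{1/2},\qquad k=0,1,2.$$

Multiply $w$ by a smooth cutoff which rises from zero to one across these intervals and vanishes between them. The result is admissible, so $E(r)\le CD$. Equivalently, $E(r-h)\le(1-1/C)E(r)$. Under iteration, the successive lengths $h$ sum to at most $C'E(\frac12)^{1/7}$. For small $\gamma$, therefore, $w=0$ on $[\frac14,\frac34]$.

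Let $x_1>0$ be the left endpoint of the maximal such interval. Where $w<2\gamma$, the Euler equation is $w^{(6)}=1-q$, with $q\ge0$ carried by $\{w=0\}$. Suppose that $u$ were analytic on an interval $(x_1-r,x_1)$. Then $q$ would be analytic there and carried by a discrete set, hence zero. Thus

$$w=\frac{\xi^6}{720}-q\{x_1\}\frac{\xi^5}{120},\qquad\xi=x_1-x.$$

Nonnegativity forces $q\{x_1\}=0$. The formula $w=\xi^6/720$ then persists leftward until $w=2\gamma$ or $x=0$. In either event $w'$ must vanish there, which is a contradiction. So $\Sigma$ accumulates at $x_1$.

(c) Let $a$ be smooth, positive on $(0,\frac14)$, zero elsewhere, and of integral one. Take $u\in C_c^\infty(0,1)$ with $0\le u\le1$ and $u=1$ on $[\frac14,\frac34]$. Let $\mu$ be any finite positive measure on $[\frac12,\frac34]$. Define $g\in C_c^\infty(0,1)$ by (5-2), with $\gamma=1$, and put a smooth bump on $[1,2]$.

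For a dual minimizer, comparison on $[1,2]$ gives $\hat u=cu_\gamma$, where $c=1+\varepsilon\|p^0\|$. The measure $\nu=p^0(3-\cdot)-c\mu$ on $[0,1]$ therefore satisfies

$$\int a(x-\tau)\,d\nu(x)=0\qquad(\tau\ge0).$$

By Titchmarsh's theorem, right endpoints of compact supports add under convolution. Hence $\nu$ is carried by $\{0\}$. Since $3\notin\Omega$, it is zero. Taking $\mu$ to be a Cantor measure proves (c). Q.E.D.

## 6. Estimation filter optimization problem

Put $v=\dot u$, with $u(0)=0$, and $\tilde s_t(\tau)=\int_\tau^Ts(\sigma+t)\,d\sigma$. The estimation problem of [1] is then

$$\text{maximize }\langle v,\dot s\rangle\quad\text{subject to}\quad\langle v,s\rangle=0,\quad|\langle v,\tilde s_t\rangle|\le\varepsilon\langle v,\tilde s_0\rangle\ \ (t\in\Lambda),\quad\|v\|\le1. \tag{6-1}$$

**Corollary 6.1:** Let $s$ be continuous and piecewise analytic. Suppose that some $v\perp s$ satisfies the sidelobe constraints strictly, and that the optimum has $\langle v^0,\dot s\rangle>0$ and $\langle v^0,\tilde s_0\rangle>0$. Then Theorem 4.2(a) and (b) hold for the optimal estimation filter and its contact set.

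**Proof:** Apply the Kuhn–Tucker theorem for strictly feasible convex programs [1, Theorem 3.1] in $s^\perp$. The multiplier of the norm constraint is positive because the optimal value is. Thus $v^0$ is a positive multiple of

$$\dot s+\lambda_1s+\lambda_2\tilde s_0-\int\tilde s_t\,dp(t),$$

where $p$ is carried by the contact set and has the sign of the output.

If $J$ is a primitive of $s$, then $\tilde s_t(\tau)=J(T+t)-J(\tau+t)$. The first term is constant in $\tau$ and analytic near every $t\notin\Gamma$. The second is a convolution kernel with the same knots as $s$. Lemma 4.1 therefore holds with the pieces of $-J$ in (4-1), and the proofs of Theorem 4.2(a) and (b) apply unchanged. Q.E.D.

## 7. Conclusion

For piecewise analytic signals and strictly feasible constraints, the measure representation of [1] has been sharpened to a description of the filter's singularities. They are countable when the knots are commensurate or there are at most two pieces. They are finite for one piece with nonzero end values. Theorem 5.1 shows that some condition on the knots is needed, that "countable" cannot in general be replaced by "finite", and that smoothness of the signal does not exclude singular continuous multipliers.

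No regularity is asserted within infinite clusters. Where dependent constraints are active on whole intervals, the results describe the filter but not the dual measure.
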